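# Privacy and Efficiency Are the Same Constraint for Federated Low-Sensitivity Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated protocol should leak little, err little and communicate little. We determine how these requirements interact for every statistic of sensitivity one on $n$ independent uniform bits held by a fixed number of clients, with error measured on the sampling scale $\sqrt n$. Any protocol that reveals $m\ge1$ nats of information can be replaced, with arbitrarily small additional loss, by one that sends $O(1)$ messages and $O(m)$ bits and satisfies $O(m/n)$-concentrated differential privacy on all inputs. The optimal privacy–utility and efficiency–utility curves therefore coincide, and one protocol attains both. For each task, either all three costs can vanish together, or utility conflicts with privacy alone and also with efficiency alone. We further show that no cryptographic protocol improves on this curve unless non-uniform, infinitely-often oblivious transfer exists.

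## 1 Introduction

Federated learning (FL) lets several clients compute on their joint data while each keeps its own records. The messages they exchange can still expose those records, so they are protected by randomization, encryption, secret sharing or compression. Each protection has a price in accuracy or in communication.

Zhang, Kang, Chen, Fan and Yang [1] asked whether privacy leakage, utility loss and efficiency reduction can vanish together. Their No-Free-Lunch theorem gives a negative answer for mechanisms whose distortion is assumed to cost both utility and efficiency. As they observe, these assumptions fail for some standard mechanisms. The underlying question therefore remains: *for which tasks can all three costs vanish, and what is the best trade-off over all interactive protocols?*

We study this question for arbitrary low-sensitivity statistics of independent bits. This is the setting of the classical lower bounds for private and for communication-efficient Hamming distance [2, 3]. Our contributions are the following.

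- We prove that a privacy budget $\rho$ and a budget of $\rho n$ bits buy the same utility, up to constant factors in the budgets and an arbitrarily small additive loss. Both budgets can be met at once with a constant number of messages (**Theorem 4.2**).
- We deduce that the three-way trade-off is a single curve, and obtain a necessary and sufficient condition for a free lunch (**Theorem 4.3**).
- We prove that beating this curve against efficient adversaries requires oblivious transfer, whatever the statistic (**Theorem 4.4**).

## 2 Related Work

### 2.1 Protection Mechanisms and Cryptographic Assumptions

With oblivious transfer (OT), clients can emulate a trusted curator [4]. Vadhan [5] asked for the minimal assumption needed to outperform information-theoretic protocols. Sufficiently accurate private XOR implies OT [6]. Private inner product implies key agreement at error $o(\sqrt n)$ [7], and OT at error $O(n^{1/6})$ [8]. The authors of [8] name a characterization for general functionalities as the main remaining challenge.

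Theorem 4.4 gives one for all low-sensitivity functions on uniform inputs, at the scale $\sqrt n$. Its OT is weaker than that of [6, 8], being non-uniform and secure only infinitely often.

### 2.2 Privacy-Utility-Efficiency Trade-off

For mean and frequency estimation, the more stringent of the privacy and communication constraints determines the error [9]. Local randomizers can be compressed [10], and the three-way trade-off has also been studied for convex optimization [11]. These results concern particular tasks or single messages.

The closest general result is due to McGregor et al. [2]. They show that private protocols reveal little information. Conversely, they make a deterministic, always-correct protocol with $r$ rounds and $m$ bits $\varepsilon$-private at additional error $O(rm/\varepsilon)$. At $\varepsilon=\sqrt{m/n}$ this error is $O(r\sqrt{mn})$. Ours is $\eta\sqrt n$ for any fixed $\eta>0$, under concentrated privacy and on uniform inputs, and it allows randomized protocols with any number of rounds.

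Under product distributions, two-party protocols with information $m$ compress to $O(m\log^2m)$ bits [12], with no guarantee of privacy. Our lower-bound lemma extends the bilinear bounds of [3, 13], in qualitative form, to every degree.

## 3 A Framework for Federated Statistics

### 3.1 Notations

| Notation | Meaning |
|---|---|
| $K$ | Number of clients |
| $z\in\{\pm1\}^n$ | Data, with each bit held by one client |
| $z_S$ | Bits in the set $S$ |
| $f$ | Statistic to be estimated |
| $\tau,\ o$ | Transcript and output |

Inputs are *neighbors* if they differ in one bit. The *sensitivity* of a function is its largest change between neighbors. Throughout, $f$ is real-valued with sensitivity at most one. Expectations and mutual information refer to uniform $z$.

### 3.2 Protocols and Adversaries

Clients take turns writing messages on a public board, using public and private coins. The transcript includes the public coins, and the output is a function of the transcript. Local computation and the number of rounds are unrestricted. We use the standard fact that the clients' inputs remain independent given $\tau$ and any fixed set of input bits.

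The adversary is semi-honest and may consist of the server and all clients but one. Such a coalition sees every message, so private channels would add nothing. There is no trusted setup.

### 3.3 Privacy Leakage, Utility Loss and Efficiency Reduction

**Definition 3.1 (Privacy leakage).** $\epsilon_p$ is the least $\rho$ such that $D_\lambda(\tau(z)\|\tau(z'))\le\rho\lambda$ for all neighbors $z,z'$ and all Rényi orders $\lambda>1$.

This is concentrated differential privacy [14]. It adds under adaptive composition, is preserved by post-processing, and bounds the Kullback–Leibler divergence. Adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ gives $\rho=\Delta^2/2\sigma^2$. Pure $\varepsilon$-differential privacy implies $\rho\le\varepsilon^2/2$, and leakage $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

**Definition 3.2 (Utility loss).** $\epsilon_u=\big(\mathbb E(o-f(z))^2/n\big)^{1/2}$.

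**Definition 3.3 (Efficiency reduction).** $\epsilon_e$ is the largest number of bits sent, divided by $n$.

### 3.4 The Goal of the Protector

Given budgets $p$ and $e$, the protector seeks
$$u_f(p,e)=\inf\{\epsilon_u:\ \epsilon_p\le p,\ \epsilon_e\le e\},$$
where the infimum ranges over all protocols.

## 4 The Free-Lunch Criterion

### 4.1 Trade-off between Privacy and Efficiency

Either budget limits the information that is revealed.

**Lemma 4.1.** Every protocol satisfies $I(z;\tau)\le n\min(\epsilon_p,\epsilon_e)$.

Indeed, information is at most the number of bits sent, and independence gives $I(z;\tau)\le\sum_iI(z_i;\tau\mid z_{-i})\le n\epsilon_p$. Our main theorem is a converse for both budgets at once.

**Theorem 4.2.** For every $K$ and $\eta>0$ there is a constant $C$ with the following property. For every $n$, every $f$, every $m\ge1$ and every protocol $\Pi$ with $I(z;\tau)\le m$, there is a protocol $\Pi^*$ with at most $C$ messages such that
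$$\epsilon_p(\Pi^*)\le\frac{Cm}{n},\qquad \epsilon_e(\Pi^*)\le\frac{Cm}{n},\qquad \epsilon_u(\Pi^*)\le\epsilon_u(\Pi)+\eta. \tag{1}$$

The proof is deferred to Appendices A–E. The privacy and communication bounds hold on every input.

**Remark.** The theorem is false if error is measured on worst-case inputs. There is a sensitivity-one function on $2\ell$ bits for which every two-party $(1,o(1/\ell))$-private protocol has error $\Omega(\ell/\log\ell)$ [15, Theorem 1.11]. Take $\ell=\sqrt n\log^2n$ and pad the input to $n$ bits. Then $O(\ell)$ bits compute the function exactly, while leakage $O(\ell/n)$ forces error $\Omega(\sqrt n\log n)$.

### 4.2 Trade-off between Privacy, Utility and Efficiency

**Theorem 4.3 (Free-lunch criterion).** Fix $K$.

1. With $C$ as above and $b=\min(p,e)\ge1/n$,
$$u_f(Cb,Cb)-\eta\ \le\ u_f(p,e)\ \le\ u_f(b,b).$$
2. For every sequence of statistics $f_n$, exactly one of the following holds.
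   - *Free lunch.* There are protocols with $\epsilon_p+\epsilon_u+\epsilon_e\to0$.
   - *No free lunch.* For some $c>0$ and infinitely many $n$, every protocol has $\epsilon_u+\min(\epsilon_p,\epsilon_e)\ge c$.

Thus a free lunch exists if and only if $f_n$ can be estimated to error $o(\sqrt n)$ with $o(n)$ bits. This condition does not mention privacy.

### 4.3 Trade-off against Efficient Adversaries

Let $\kappa$ be a security parameter, with $n\le\mathrm{poly}(\kappa)$. *Efficient* means computable by circuits of size polynomial in $\kappa$. An efficient protocol is *computationally $\varepsilon(\kappa)$-private* if, for each polynomial size bound, there is a negligible $\delta$ such that
$$\Pr_z[D=1]\le e^\varepsilon\Pr_{z'}[D=1]+\delta.$$
Here $z,z'$ are any neighbors, and $D$ is any circuit of that size applied to the joint view of all clients except the holder of the changed bit.

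By *io-OT* we mean an efficient semi-honest OT protocol that is correct and secure for an infinite set of values of $\kappa$.

**Theorem 4.4.** Suppose io-OT does not exist. For every $K$ and $\eta>0$ there is a constant $C$ with the following property. Let $\Pi$ be efficient and computationally $\varepsilon$-private, and let $f$ be any family of sensitivity-one statistics. For all large $\kappa$, there is a protocol $\Pi^*$ with at most $C$ messages that satisfies (1) with $m=1+n\varepsilon^2$.

The privacy of $\Pi^*$ is unconditional. The proof is deferred to Appendix F.

## 5 Applications

### 5.1 Randomization and Compression Mechanisms

Up to an additional loss $\eta$, every $\varepsilon$-differentially private protocol is matched by one with $O(1+n\varepsilon^2)$ bits and leakage $O(\varepsilon^2+1/n)$. Likewise, every interactive compression scheme with $m$ bits is matched by one with $O(m)$ bits and leakage $O(m/n)$. The messages of the new protocols are rounded outputs of Gaussian mechanisms, so this one mechanism suffices for every statistic.

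### 5.2 Homomorphic Encryption and Secret Sharing

Against our coalition, information-theoretic secret sharing is covered by Theorem 4.2. Encryption can do better. Given OT and an efficiently computable $f$, secure evaluation of the Laplace mechanism has error $O(1/\varepsilon)$ [4]. Theorem 4.4 shows that any cryptographic tool that beats the curve already yields io-OT.

### 5.3 An Explicit Lower Bound

**Proposition 5.1.** For every $\eta>0$ there is a $C$ such that the following holds. Let two clients hold $x$ and $y$, and let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix $(\mathbb E[f\,x_iy_j])_{i,j}$. Every protocol with $I(z;\tau)\le m$, where $m\ge1$, has
$$\epsilon_u\ge\Big(\frac1n\sum_{i>Cm}s_i^2\Big)^{1/2}-\eta .$$

For Hamming distance the matrix is $-I/2$. This recovers the known absence of a free lunch for that statistic [2, 3].

## 6 Conclusion and Future Work

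For low-sensitivity statistics of independent bits, privacy and communication are one resource at the sampling scale. Improving on the resulting curve requires oblivious transfer.

The results have limits. The constant $C$ comes from compactness, and we give no explicit bound. The new protocols may need exponential local computation. We do not treat records from large alphabets or data correlated across clients, and we do not know whether $\Pi^*$ can satisfy pure differential privacy.

## Appendix A. Outline and Limit Spaces

We split $f$ into multilinear forms. Each form consists of low-rank pieces and a flat remainder (Appendix B). No protocol with little information correlates with the remainder (Appendix C). The low-rank pieces let a client privately replace part of its data by public synthetic data (Appendix D). Induction then finishes the proof (Appendix E).

**Limits.** Suppose Theorem 4.2 fails for some $K$ and $\eta$. For each $j$, take a counterexample to $C=j$. From now on all objects are sequences indexed by $j$, and constants in $O(\cdot)$ do not depend on $j$. The symbol $\lim$ refers to a fixed nonprincipal ultrafilter.

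Replace $f$ by $(f-\mathbb Ef)/\sqrt n$, and transform outputs in the same way. Then $f$ has sensitivity $n^{-1/2}$, the loss is $\epsilon_u=\|f-o\|_2$, and the Fourier coefficients satisfy
$$\sum_I|I|\hat f(I)^2\le 1/4. \tag{2}$$
The silent protocol has loss at most $1/2$, so each counterexample has $\epsilon_u(\Pi)\le1/2$ and $\mathbb Eo^2\le1$.

Bounded sequences in a sequence of Hilbert spaces, with inner product $\lim\langle\cdot,\cdot\rangle$ and modulo null vectors, form a Hilbert space, the ultraproduct. Let $\mathcal H$ be the ultraproduct of the spaces $L^2(\{\pm1\}^n)$.

**Protocol spaces.** For a set $S$ of bits, an *$S$-protocol* receives $z_S$ as free public input and protects only the other bits. Its *mean output* is $\bar o(z)=\mathbb E[o\mid z]$. Among $S$-protocols with $\mathbb Eo^2=O(1)$, define:

- $\mathcal C_S$, the closure of the mean outputs of those with $I(z;\tau\mid z_S)=O(m)$;
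- $\mathcal P_S$, the closure of the mean outputs of those with $O(1)$ messages, $O(m)$ expected bits and leakage $O(m/n)$.

Running protocols with independent coins shows that both are subspaces of $\mathcal H$. As in Lemma 4.1, $\mathcal P_S\subseteq\mathcal C_S$. The chain rule gives $\mathcal C_S\subseteq\mathcal C_{S'}$ for $S\subseteq S'$. Put
$$\mathcal G_S=\mathcal P_S\oplus\mathcal C_S^\perp .$$
This subspace is closed. Our goal is to show that $f\in\mathcal G_\emptyset$.

**Forms.** *Buckets* are a fixed number of disjoint sets of bits, each held by one client. A *form* on a set $D$ of buckets is a polynomial whose monomials contain exactly one bit from each bucket of $D$ and no others. We use Bonami's inequality: a polynomial $g$ of degree $d$, with values in a Euclidean space, satisfies $\mathbb E|g|^4\le9^d(\mathbb E|g|^2)^2$.

In Appendices B–D, fix a form $T\in\mathcal H$ on $D$ and a set of buckets $S\subsetneq D$. Write $\omega=z_S$ and $U=D\setminus S$. A nonempty $\alpha\subseteq U$ is *pure* if one client holds all its buckets.

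Let $\mathcal T\subseteq\mathcal H$ consist of the functions that are forms on $U$ for each $\omega$. We identify $X\in\mathcal T$ with its coefficient tensor $X(\omega)\in\bigotimes_{u\in U}\mathbb R^u$. Then $\|X\|^2=\lim\mathbb E|X(\omega)|^2$, where $|\cdot|$ is the Euclidean (Frobenius) norm. The *$\alpha$-flattening* is this tensor viewed as a matrix, with rows indexed by the coordinates of $\alpha$ and columns by those of $U\setminus\alpha$.

For a matrix $W$, let $W^{[c]}$ retain its $\lceil cm\rceil$ largest singular values. Then
$$\|W-W^{[c]}\|_{\rm op}\le |W|/\sqrt{cm}. \tag{3}$$
A random matrix with $\mathbb E|W|^2=O(1)$ is *flat* if $\lim\mathbb E|W^{[c]}|^2=0$ for every fixed $c$.

## Appendix B. Decomposition of a Form

An *operator on $\alpha$* is an $\omega$-dependent linear map on $\bigotimes_{u\in\alpha}\mathbb R^u$ whose norm is $O(1)$ uniformly in $\omega$. It is *thin* if its rank is uniformly $O(m)$.

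**Lemma B.1.** There is an orthogonal decomposition $T=T^\flat+T^\sharp$ in $\mathcal T$ such that:

1. every pure flattening of $T^\flat$ is flat, and $\mathbb E|T^\flat(\omega)|^4=O(1)$;
2. $T^\sharp$ is a limit of sums $\sum_{\alpha\text{ pure}}O_\alpha T$, where $O_\alpha$ is a thin operator on $U\setminus\alpha$.

In part 2 the operators act on $T$ itself. This is what will let us control sensitivity.

*Proof.* **Step 1: one cut.** Let $N_\alpha$ be the closure of the subspace of tensors whose $\alpha$-flattening has rank uniformly $O(m)$. Let $P_\alpha$ be the orthogonal projection onto it.

For $X\in\mathcal T$, the truncations $X^{[c]}$ of the $\alpha$-flattening have orthogonal increments, so they converge as $c\to\infty$. If $Y$ has rank at most $c'm$, then (3) gives $|\langle X-X^{[c]},Y\rangle|\le\sqrt{c'/c}\,\|X\|\|Y\|$. Hence the limit is $P_\alpha X$. In particular, $P_\alpha X=0$ exactly when the flattening is flat.

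By diagonalization, $P_\alpha X$ is represented by $X^{[c_j]}$ with $c_j$ tending to infinity slowly enough along the ultrafilter. We always use this representative. It satisfies $|P_\alpha X(\omega)|\le|X(\omega)|$.

Each $X^{[c]}$ is obtained from $X$ by a thin projection on $\alpha$, and also by a thin projection on $U\setminus\alpha$. If $\beta\subseteq\alpha$ or $\beta\cap\alpha=\emptyset$, operators on $\beta$ preserve $N_\alpha$, and hence so does $P_\beta$. Thus $P_\alpha$ and $P_\beta$ commute whenever the sets are nested or disjoint.

**Step 2: crossing cuts.** Suppose $A=\alpha\setminus\beta$, $B=\alpha\cap\beta$ and $C=\beta\setminus\alpha$ are nonempty, and let $E=U\setminus(\alpha\cup\beta)$. We claim that
$$(1-P_C)N_\alpha\ \perp\ (1-P_A)N_\beta. \tag{4}$$
This is an analogue of the weak monotonicity of quantum entropy [16].

Take $X_0$ and $X_0'$ of rank at most $M=O(m)$ across $\alpha$ and $\beta$ respectively. Let $X=X_0-X_0^{[c]}$, truncating across $C$. Let $X'=X_0'-X_0'^{[c]}$, truncating across $A$. The rank bounds persist, so for each $\omega$ we can write
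$$X=\sum_se_s\otimes v_s,\qquad X'=\sum_te'_t\otimes v'_t,$$
with at most $M$ terms in each sum. Here the $e_s$ are orthonormal on $A\cup B$, and the $e'_t$ are orthonormal on $B\cup C$. With indices $i_A,i_B,i_C,i_E$ for the four parts,
$$\langle X(\omega),X'(\omega)\rangle=\sum_{s,t,i_B,i_E}\Big(\sum_{i_A}e_s(i_A,i_B)v'_t(i_A,i_E)\Big)\Big(\sum_{i_C}e'_t(i_B,i_C)v_s(i_C,i_E)\Big).$$

The matrix $(v'_t(i_A,i_E))$ with rows $i_A$ has the same singular values as the $A$-flattening of $X'$. By (3), the squares of the first factors sum to at most $M|X_0'(\omega)|^2/(cm)$. The second factors are bounded in the same way. Therefore $|\langle X,X'\rangle|\le O(1/c)\|X_0\|\|X_0'\|$, and letting $c\to\infty$ proves (4).

**Step 3: all pure cuts.** Let $Q_\alpha$ be the projection onto
$$Z_\alpha=N_\alpha\cap\bigcap_{\emptyset\ne\gamma\subsetneq\alpha}N_\gamma^\perp .$$
Since $P_\alpha$ commutes with these $P_\gamma$, we have $N_\alpha\subseteq Z_\alpha+\overline{\sum_{\emptyset\ne\gamma\subsetneq\alpha}N_\gamma}$. By induction, the $N_\gamma$ and the $Z_\gamma$ have the same closed span over any family closed under nonempty subsets.

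If $\alpha$ and $\beta$ are disjoint, $Q_\alpha$ and $Q_\beta$ commute by Step 1. If one strictly contains the other, $Z_\alpha\perp Z_\beta$ by definition. If they cross, then for $X\in Z_\alpha$ and $X'\in Z_\beta$, (4) gives
$$\langle X,X'\rangle=\langle(1-P_A)X,(1-P_C)X'\rangle=\langle(1-P_C)X,(1-P_A)X'\rangle=0 .$$
So all the $Q_\alpha$ commute, and a product of distinct ones vanishes unless the sets are pairwise disjoint.

Let $P$ be the projection onto the closed span of the pure $N_\alpha$. Then
$$P=1-\prod_{\alpha\text{ pure}}(1-Q_\alpha),\qquad Q_\alpha=P_\alpha\prod_{\emptyset\ne\gamma\subsetneq\alpha}(1-Q_\gamma).$$
Expanding recursively writes $P$ as a finite signed sum of products $\prod_{\gamma\in\mathcal L}P_\gamma$. Each $\mathcal L$ is a nonempty family of pure sets, any two of which are nested or disjoint.

Set $T^\sharp=PT$ and $T^\flat=T-PT$. Part 1 follows from Step 1, since $|T^\flat(\omega)|=O(|T(\omega)|)$ and $\mathbb E|T(\omega)|^4\le\mathbb ET^4=O(1)$.

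For part 2, take a minimal $\gamma\in\mathcal L$. Let $\mathcal V_\gamma$ be the closure of $\{OT: O\text{ thin on }U\setminus\gamma\}$. Then $P_\gamma T\in\mathcal V_\gamma$. For every other $\beta\in\mathcal L$, either $\beta$ or its complement lies in $U\setminus\gamma$, so $P_\beta$ preserves $\mathcal V_\gamma$. The factors commute, so their product maps $T$ into $\mathcal V_\gamma$. ∎

## Appendix C. Lower Bound for Flat Forms

The first lemma rests on the fourth-moment case of the noncommutative Khintchine inequality [17].

**Lemma C.1.** Let $W=\sum_iz_iA_i$, where the random matrices $A_i$ are independent of the uniform signs $z_i$. If the horizontal and vertical concatenations of the $A_i$ are both flat, then $W$ is flat.

*Proof.* Let $P$ and $Q$ project onto the top $\lceil c'm\rceil$ eigenvectors of $\sum A_iA_i^\top$ and $\sum A_i^\top A_i$. Put $B_i=(1-P)A_i(1-Q)$, $W'=\sum z_iB_i$ and $a=\sum|A_i|^2$. Flatness gives $\lim\mathbb E|W-W'|^2=0$.

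Both $\sum B_iB_i^\top$ and $\sum B_i^\top B_i$ have trace at most $a$ and norm at most $a/(c'm)$. Summing over the three pairings of four signs, and using $\operatorname{tr}((B_iB_l^\top)^2)\le|B_iB_l^\top|^2$, gives
$$\mathbb E_z\operatorname{tr}\big((W'W'^\top)^2\big)\le\Big|\sum B_iB_i^\top\Big|^2+2\Big|\sum B_i^\top B_i\Big|^2\le\frac{3a^2}{c'm}.$$
By Cauchy–Schwarz, $\mathbb E|W'^{[c]}|^2\le\sqrt{3(c+1)/c'}\;\mathbb Ea$. Since $W\mapsto|W^{[c]}|$ is a norm, letting $c'\to\infty$ proves the lemma. ∎

**Lemma C.2.** Suppose every pure flattening of $X\in\mathcal T$ is flat and $\mathbb E|X(\omega)|^4=O(1)$. Then $X\in\mathcal C_S^\perp$.

*Proof.* Fix an $S$-protocol with $I(z;\tau\mid\omega)=O(m)$. Let $V\subseteq U$, and let $\theta$ be a random seed independent of the execution. Let $H=H(\theta)$ be a set of *hidden* bits in the buckets of $V$, and let $H_k$ be the hidden bits of client $k$.

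For each $u\in V$, substitute into $X(\omega)$ the vector $z_u$ with its entries outside $H$ set to zero. Call the result $X_{V,H}\in\bigotimes_{u\in U\setminus V}\mathbb R^u$.

**Claim.** If client $k$ holds a bucket of $V$, then $\lim\mathbb E\langle X_{V,H},g\rangle=0$ for every function $g$ of $(\theta,\tau,z_{[n]\setminus H_k})$ with $\mathbb E|g|^2=O(1)$.

The lemma is the case $V=U$, with all bits of $U$ hidden and $g=o$. We prove the claim by induction on $|V|$.

**Case 1: client $k$ holds all of $V$.** Choose $u\in V$ and write $X_{V,H}=Wz_u$. The matrix $W$ is independent of $z_u$, and its columns outside $H$ vanish.

Setting coordinates to zero preserves flatness. Substitute the buckets of $V\setminus\{u\}$ one at a time. By Lemma C.1, the $\gamma$-flattening stays flat for every set $\gamma\ni u$ of remaining buckets of $V$. Hence $W$ is flat.

Let $\mathcal F$ consist of $\theta$, $\tau$ and all bits outside $H\cap u$. Put $\mu_i=\mathbb E[z_i\mid\mathcal F]$ for $i\in H\cap u$, and $\mu_i=0$ otherwise. Pinsker's inequality and independence of the bits give $\mathbb E|\mu|^2\le2I(z;\tau\mid\omega)=O(m)$. For $Z=\mathbb E[X_{V,H}\mid\mathcal F]$, inequality (3) then gives
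$$\mathbb E|Z|\le\big(\mathbb E|W^{[c]}|^2\big)^{1/2}+\Big(\frac{\mathbb E|W|^2\,\mathbb E|\mu|^2}{cm}\Big)^{1/2}.$$
So $\lim\mathbb E|Z|=0$. Bonami's inequality gives $\mathbb E|Z|^4=O(1)$, and therefore $\lim\mathbb E|Z|^2=0$. Since $g$ is $\mathcal F$-measurable, the claim follows.

**Case 2: another client also holds a bucket of $V$.** Let $A\subset V$ be the buckets of client $k$, and let $B=V\setminus A$. We reveal a random half of the hidden bits, a device related to the key-agreement protocol of [7].

Draw independent public signs $\sigma_i$, which split $H$ into $H^+$ and $H^-$. Let $x$ and $y$ be the vectors substituted in $A$ and $B$. Put $x^\pm=(x\pm\sigma x)/2$ and $y^\pm=(y\pm\sigma y)/2$, with products taken coordinatewise. Define
$$a=X(x^+,y^-),\qquad b=X(x^-,y^+),\qquad h=X(x^+,y^+).$$

The *public view* consists of $\theta,\sigma,\tau$ and all bits outside $H^+$. View $\mathcal A$ adds $x^+$ to it, and view $\mathcal B$ adds $y^+$. Let $P_{\mathcal A}$ and $P_{\mathcal B}$ be the conditional expectations, acting on the ultraproduct of vector-valued $L^2$ spaces. They commute, because $x^+$ and $y^+$ are independent given the public view.

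We have $P_{\mathcal A}a=a$ and $P_{\mathcal B}b=b$. Also $\langle a,b\rangle=0$, since given $\omega,\theta,\sigma$ the two have mean zero and depend on disjoint bits.

We next show that $P_{\mathcal B}(h-a)=0$. By multilinearity,
$$h-a=2^{1-|B|}\sum_{\Gamma\subseteq B,\ |\Gamma|\text{ odd}}X\big(x^+,(\sigma y)_\Gamma,y_{B\setminus\Gamma}\big).$$
For a function $g'$ of $\mathcal B$, average over the signs in $B$ alone to define
$$g_\Gamma=\mathbb E_{\sigma_B}\Big[g'\otimes\bigotimes_{u\in\Gamma}(\sigma y)_u\Big]. \tag{5}$$
Bessel's inequality gives $\|g_\Gamma\|\le\|g'\|$. The inner product of $g'$ with the $\Gamma$-term equals $\langle X(x^+,\cdot,y_{B\setminus\Gamma}),g_\Gamma\rangle$. This vanishes by the claim for $V\setminus\Gamma$, client $k$ and seed $(\theta,\sigma_A)$.

Symmetrically, $P_{\mathcal A}(h-b)=0$. Here we apply the induction hypothesis to any client holding a bucket of $B$.

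Let $P_0=P_{\mathcal A}P_{\mathcal B}$. The two identities give $P_0a=P_0h=P_0b$. Therefore
$$\|P_0a\|^2=\langle P_0a,P_0b\rangle=\langle a,P_{\mathcal A}P_{\mathcal B}b\rangle=\langle a,b\rangle=0 .$$
It follows that $P_{\mathcal B}h=P_{\mathcal B}a=P_0a=0$.

Finally, $g$ is a function of $\mathcal B$ and does not depend on $\sigma$, while $\mathbb E_\sigma h=2^{-|V|}X_{V,H}$. Thus $\langle X_{V,H},g\rangle=2^{|V|}\langle h,g\rangle=0$. ∎

## Appendix D. Analysis for the Randomization Mechanism

Call $T$ *tame* if it is a limit in $\mathcal H$ of functions of $z_D$, each of sensitivity $O(n^{-1/2})$.

**Lemma D.1.** For every $\zeta>0$ there are operators $R_\alpha$ on $\mathcal H$, one for each pure $\alpha$, and an integer $t$, such that their average $\bar R$ satisfies $\|(1-\bar R)^tT^\sharp\|\le\zeta$. Moreover, for every product $R_w=R_{\alpha_1}\cdots R_{\alpha_l}$, with $S_w=S\cup\alpha_1\cup\dots\cup\alpha_l$:

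1. $R_w$ preserves $\mathcal C_S^\perp$;
2. $R_w\mathcal C_{S_w}\subseteq\mathcal C_S$;
3. if $T$ is tame, $R_w\mathcal P_{S_w}\subseteq\mathcal P_S$.

*Proof.* Let $J$ be the number of pure sets and put $\xi=\zeta/5J$. By Lemma B.1, choose thin operators with $\|T^\sharp-\sum_\alpha O_\alpha T\|\le\xi$. Extend $O_\alpha(\omega)$ to all functions of $z_{U\setminus\alpha}$, by zero on the orthogonal complement of the forms.

If $T$ is tame, choose $F$ of sensitivity $O(n^{-1/2})$ with $\|O_\alpha(F-T)\|\le\xi$ for all $\alpha$. Otherwise take $F=T$.

**The message.** The holder of $\alpha$ computes $v=O_\alpha F(\omega,z_\alpha,\cdot)$. This vector lies in a publicly known space of dimension at most $M=O(m)$. As in the low-dimensional Gaussian releases of [18], the client adds independent $N(0,s^2)$ noise to its orthonormal coordinates, with $s=\xi/\sqrt M$. It rounds each coordinate to $s\mathbb Z$ and sends the result $Y$ in signed unary.

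We have $\mathbb E|Y-v|^2\le4\xi^2$. The expected length is $O(M+\sqrt M\,\mathbb E|Y|/s)=O(m)$. In the tame case $v$ has Euclidean sensitivity $O(n^{-1/2})$ on every input, so the leakage is $O(m/n)$.

**The operator.** Draw synthetic bits $z'_\alpha$ from the conditional law of $z_\alpha$ given $(\omega,Y)$. Define
$$(R_\alpha g)(z)=\mathbb E\big[g(z'_\alpha,z_{[n]\setminus\alpha})\mid z\big].$$
This resampling preserves the uniform distribution. The operator is self-adjoint, satisfies $0\preceq R_\alpha\preceq1$, and has
$$\langle g,(1-R_\alpha)g\rangle=\big\|g-\mathbb E[g\mid Y,z_{[n]\setminus\alpha}]\big\|^2 .$$
Regard $Y$ as a function of $z_{U\setminus\alpha}$. It estimates $O_\alpha T$ within $3\xi$ in norm, so $\|(1-R_\alpha)O_\alpha T\|\le3\xi$.

Since $R_\alpha^2\preceq J\bar R$, we have $\|(1-\bar R)^tR_\alpha\|^2\le J\|(1-\bar R)^{2t}\bar R\|\le J/2t$. Hence
$$\|(1-\bar R)^tT^\sharp\|\le\xi+3J\xi+\sqrt{J/2t}\,\sum_\alpha\|O_\alpha T\|,$$
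which is at most $\zeta$ for large $t$.

**Part 1.** A client can apply the resampling silently before running a protocol. By data processing, this does not increase the information. So $R_\alpha$ preserves $\mathcal C_S$. Being self-adjoint, it also preserves $\mathcal C_S^\perp$.

**Parts 2 and 3.** Perform the resamplings for $\alpha_1,\dots,\alpha_l$ in order. Each message is computed from the current mixture of real and synthetic bits, and each synthetic block is drawn with public coins. The mixture stays uniform, so the $l$ messages have $O(m)$ expected bits. In the tame case their total leakage is $O(m/n)$ by composition.

Afterwards the values on $S_w$ are public and independent of the remaining bits. Now run any $S_w$-protocol on this mixture. The mean output is $R_w\bar o$, and the protocol's second moment, information, expected length and privacy guarantee are unchanged. Adding the costs of the two stages proves both parts. ∎

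Expanding $1-(1-\bar R)^t$ over nonempty words $w$ gives the identity
$$T=(1-\bar R)^tT^\sharp+(1-\bar R)^tT^\flat+\sum_{w\neq\emptyset}c_wR_wT. \tag{6}$$

## Appendix E. Trade-off between Privacy, Utility and Efficiency

**Lemma E.1.** A tame form $T$ on $D$ lies in $\mathcal G_S$ for every $S\subseteq D$.

*Proof.* We use downward induction on $S$. If $S=D$, then $T$ is public and $T\in\mathcal P_D$.

Otherwise consider (6). The first term has norm at most $\zeta$. The second lies in $\mathcal C_S^\perp$ by Lemmas B.1, C.2 and D.1. For the third, induction gives $T\in\mathcal P_{S_w}\oplus\mathcal C_{S_w}^\perp$. Since $\mathcal C_{S_w}^\perp\subseteq\mathcal C_S^\perp$, Lemma D.1 gives $R_wT\in\mathcal G_S$. As $\zeta$ is arbitrary and $\mathcal G_S$ is closed, $T\in\mathcal G_S$. ∎

**Proof of Theorem 4.2.** Assign each client's bits at random to $L$ buckets. A set $I$ has two bits in one bucket with probability at most $\min(1,|I|^2/L)\le|I|/\sqrt L$. By (2), some assignment satisfies
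$$\Big\|f-\sum_Df_D\Big\|^2\le\frac1{4\sqrt L}, \tag{7}$$
where $f_D$ is the orthogonal projection of $f$ onto the forms on $D$.

Each $f_D$ is tame. To see this, let $E^u_r$ be the averaging operator that keeps each bit of bucket $u$ with probability $r$ and resamples it otherwise. Put
$$\Phi_r=\prod_{u\in D}\frac{E^u_r-E^u_0}{r}\prod_{u\notin D}E^u_0 . \tag{8}$$
This operator fixes the monomials of forms on $D$ and multiplies every other monomial by a number in $[0,r]$. Thus $\|\Phi_rf-f_D\|\le r$. Moreover, $\Phi_rf$ depends only on $z_D$ and has sensitivity at most $(2/r)^{|D|}n^{-1/2}$.

By Lemma E.1 and (7), $f\in\mathcal G_\emptyset$. Consequently
$$\operatorname{dist}(f,\mathcal P_\emptyset)=\operatorname{dist}(f,\mathcal C_\emptyset)\le\|f-\bar o_\Pi\|\le\lim\epsilon_u(\Pi).$$
Choose a protocol from the definition of $\mathcal P_\emptyset$ whose mean output attains this distance within $\eta/5$. We make three changes, each costing at most $\eta/5$.

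1. Average a constant number of independent runs, so that the output is close to its mean.
2. Clip the output to a constant interval $[-B,B]$. McDiarmid's inequality gives $\Pr[|f|>t]\le2e^{-2t^2}$, which bounds the cost.
3. Stop and output zero if more than $C'm$ bits would be sent. Markov's inequality and the clipping bound the cost. Truncating a transcript does not increase leakage.

The resulting protocol satisfies (1), with a fixed constant, for infinitely many $j$. This contradicts the choice of counterexamples. ∎

**Proof of Theorem 4.3.** Part 1 follows from Lemma 4.1, Theorem 4.2 with $m=bn$, and monotonicity of $u_f$.

The alternatives in part 2 exclude each other. If the second fails, there are protocols with $\epsilon_u\to0$ and information $o(n)$. Applying Theorem 4.2 with $\eta\to0$ slowly enough gives the first. ∎

**Proof of Proposition 5.1.** Take a counterexample to $C=j$ for each $j$, normalized as in Appendix A. Use the two buckets $x,y$, with $S=\emptyset$ and $T=f_{\{x,y\}}$. By Step 1 of Appendix B, the limit of the square-root term in the proposition is at most $\|T^\flat\|$. Lemma C.2 gives
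$$\|T^\flat\|^2=\langle f-\bar o,T^\flat\rangle\le\|T^\flat\|\lim\epsilon_u ,$$
a contradiction. ∎

## Appendix F. Analysis for Cryptographic Mechanisms

Assume that io-OT does not exist, and suppose Theorem 4.4 fails. Then for each $j$, some family violates it with $C=j$ at infinitely many security parameters.

Choose one such instance for each $j$, and let $\kappa_j$ be the maximum of its circuit size, its input length and its original parameter. Taking that parameter large, we may assume that $\kappa_j>\kappa_{j-1}$, and that privacy holds with $\delta\le\kappa_j^{-j}$ against circuits of size $\kappa_j^j$. These instances form one efficient, computationally private family with parameter $\kappa=\kappa_j$.

We use the conventions of Appendix A, with $m=1+n\varepsilon^2$. Efficient real functions are required to be polynomially bounded. We suppress negligible rounding errors.

### F.1 Efficient Forecasts Commute

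Consider an efficient two-party protocol without inputs, with views $\mathcal A$ and $\mathcal B$. In the ultraproduct of $L^2$ spaces, let $P_{\mathcal A}$ and $P_{\mathcal B}$ project onto the closures of the efficient functions of these views. They play the role of the forecasters of [20].

We use Wullschleger's amplification theorem [19] in the following form. There is an absolute constant $\beta>0$ such that OT can be built from any efficient protocol with outputs $(s_0,s_1)$ for Alice and $(c,s)$ for Bob that meets three conditions:

- $\Pr[s\ne s_c]\le\beta$;
- no efficient algorithm guesses $c$ from Alice's view with probability above $\frac12+\beta$;
- no efficient algorithm guesses $s_{1-c}$ from Bob's view with probability above $\frac12+\beta$.

The reduction treats each security parameter separately.

**Lemma F.1.** $P_{\mathcal A}$ and $P_{\mathcal B}$ commute. The same holds for vector-valued functions of polynomial dimension.

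*Proof.* The vector case reduces to the scalar case by publishing a uniformly random coordinate.

Suppose the projections do not commute. Then $P_{\mathcal A}P_{\mathcal B}P_{\mathcal A}$ is not a projection, so it has a spectral value $\rho^2$ with $0<\rho<1$. Take an approximate eigenvector orthogonal to the constants, together with its image under $P_{\mathcal B}$. For every $\xi>0$, this gives efficient functions $a(\mathcal A)$ and $b(\mathcal B)$ of mean zero and variance one with
$$\|P_{\mathcal B}(a-\rho b)\|\le\xi,\qquad\|P_{\mathcal A}(b-\rho a)\|\le\xi .$$
Put $r=a-\rho b$. Then $\|r\|^2=1-\rho^2+O(\xi)$.

**Step 1: a Gaussian pair.** Following Witsenhausen [21], we sum independent copies. A *batch* consists of $N$ executions, where $N$ is polynomial and $(\sup|a|+\sup|b|)^3=o(\sqrt N)$. Let $F=\sum_la_l/\sqrt N$ and $G=\sum_lb_l/\sqrt N$. Each is asymptotically standard normal.

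Let $\varphi$ be smooth and compactly supported, and let $Z$ be an independent standard normal. We show that every efficient function $D$ of Bob's views with $|D|\le1$ satisfies
$$\lim\Big|\mathbb E\big[D\varphi(F)\big]-\mathbb E\big[D\varphi(\rho G+\sqrt{1-\rho^2}\,Z)\big]\Big|=O_\varphi(\xi). \tag{9}$$

Allow $D$ to be complex. Write $W=F-\rho G$, let $W_{-l}$ omit its $l$-th summand, and put
$$u(t)=\mathbb E[De^{itW}],\qquad k_l(\mathcal B_l)=\mathbb E[De^{itW_{-l}}\mid\mathcal B_l].$$
The variances of $\mathbb E[De^{itW}\mid\mathcal A_l,\mathcal B_l]$ sum over $l$ to at most one. Each of these conditional expectations is within $2|t|/\sqrt N$ of $k_l$ in $L^2$. Hence $k=N^{-1/2}\sum_l(k_l-u(t))$, as a function of a single view, has norm at most $1+2|t|$. Taylor expansion gives
$$u'(t)=i\,\mathbb E\big[re^{itr/\sqrt N}(\sqrt N\,u(t)+k)\big]=-t\,\mathbb E[r^2]\,u(t)+i\,\mathbb E[rk]+o(1).$$

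Sampling the other executions computes $k$ efficiently, with error $o(1)$ in $L^2$. So $\lim|\mathbb E[rk]|\le\xi(1+2|t|)$. The bound is uniform for $t$ in a bounded interval, because the worst $t$ can be hardwired. Integrating the differential equation yields
$$\lim\big|u(t)-u(0)e^{-(1-\rho^2)t^2/2}\big|=O\big(\xi(1+t^2)\big).$$
Apply this to $De^{it\rho G}$ and use Fourier inversion to obtain (9). The same argument proves (9) with the parties exchanged.

**Step 2: weak OT.** Fix a small $w>0$. Choose nonzero smooth functions $\varphi,\psi,\chi$ with values in $[0,1]$, supported in $[1,1+w]$, $[w^{-1/2},w^{-1/2}+1]$ and $[-w,w]$ respectively. Take $\chi$ even.

Alice accepts a batch with probability $\varphi(|F|)$. Bob labels it *clear* with probability $\psi(|G|)$ and *erased* with probability $\chi(G)$. A trial consists of two batches. It succeeds if Alice accepts both and Bob has one of each label. Each party announces only whether its own condition holds.

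The parties run $\kappa$ trials and use the first success. Alice outputs the signs of $F_0$ and $F_1$. Bob outputs the index $c$ of the clear batch and the sign of $G_c$.

For exact Gaussian pairs with correlation $\rho$, a trial succeeds with some probability $p(w,\rho)>0$. Given success:

- the odds that $F_c$ and $G_c$ have different signs are at most $\exp(-2\rho w^{-1/2})$;
- given Bob's values, the odds for the sign of $F_{1-c}$ are $e^{O_\rho(w)}$;
- given Alice's values, the odds for $c$ are $e^{O_\rho(\sqrt w)}$.

The last statement holds because the ratio of Bob's two label probabilities is even in $F$ and varies by at most that factor on $[1,1+w]$. Choose $w$ so that the three errors are below $\beta/3$.

Now apply (9) to one batch at a time. The probability of success, alone or jointly with a decoding error or a correct efficient guess, differs from its Gaussian counterpart by $O_w(\xi)$. Choose $\xi$ to make this much smaller than $\beta p(w,\rho)$. The other trials are independent and can be simulated. So all three errors have limits below $\beta$.

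For each $q$, apply this to the best circuits of size $\kappa^q$. The set of $\kappa$ at which they all fail belongs to the ultrafilter, and so is infinite. Choosing one such $\kappa$ for each $q$, in increasing order, gives weak OT on an infinite set. Amplification gives io-OT, a contradiction. ∎

### F.2 Flat Forms Remain Hard

**Lemma F.2.** Let $X$ satisfy the hypotheses of Lemma C.2, with $X(\omega)$ efficiently computable. Then $\langle X,\bar o\rangle=0$ for every efficient, computationally $\varepsilon$-private protocol with $\mathbb Eo^2=O(1)$.

*Proof.* We prove the claim in Lemma C.2 for efficiently samplable seeds and hidden sets, and for efficient tests $g$. The test may now also depend on the coins of all clients other than $k$.

In Case 1, $W$ is flat as before, so $W^{[c]}$ contributes zero in the limit. Put $\phi=(W-W^{[c]})^\top g$. For each hidden $i\in u$, the coordinate $\phi_i$ is efficiently computable from $z_{-i}$, the seed and the other clients' views. The remaining coordinates vanish. Applying privacy to the positive and negative parts of $\phi_i$ gives
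$$|\mathbb E[z_i\phi_i]|\le\varepsilon\,\mathbb E|\phi_i|+\mathrm{negl}(\kappa).$$
Summing over $i$ and using (3),
$$|\langle X_{V,H},g\rangle|\le\varepsilon\sqrt n\,\frac{\|X\|\|g\|}{\sqrt{cm}}\le\frac{\|X\|\|g\|}{\sqrt c}.$$
Now let $c\to\infty$.

In Case 2, let Alice play client $k$ and let Bob play the others. They sample the inputs, run the protocol, draw $\theta$ and $\sigma$ publicly, and reveal all bits outside $H^+$. Use the projections of Lemma F.1 for this two-party protocol. They commute, and they fix $a$ and $b$ respectively. Sampling computes the function (5) efficiently, with error $o(1)$ in $L^2$. Case 2 uses no other properties, so it applies unchanged. ∎

**Proof of Theorem 4.4.** Fix buckets satisfying (7). Let $T=\bar o_D$ be the projection of the mean output of $\Pi$ onto the forms on $D$. We show that $T\in\mathcal C_\emptyset$.

By (8), $T=\lim_{r\to0}\Phi_r\bar o$. Each $\Phi_r\bar o$ is a linear combination of mean outputs of $\Pi$ on locally re-randomized inputs. These modified protocols are efficient and computationally $\varepsilon$-private.

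Fix $S\subsetneq D$. The form $T$ has polynomially many coefficients, which can be hardwired. The tensor $T^\flat(\omega)$ is obtained from $T(\omega)$ by a constant number of singular value truncations, so it is efficiently computable. Lemma F.2 therefore gives $\|T^\flat\|^2=\langle T,T^\flat\rangle=0$.

We have $T\in\mathcal C_D$ trivially. Identity (6) and part 2 of Lemma D.1 now give $T\in\mathcal C_S$ for every $S\subseteq D$, by downward induction.

Since $f\in\mathcal G_\emptyset$ by Appendix E,
$$\operatorname{dist}(f,\mathcal P_\emptyset)=\operatorname{dist}(f,\mathcal C_\emptyset)\le\Big\|f-\sum_D\bar o_D\Big\|\le\|f-\bar o\|+\tfrac12L^{-1/4}.$$
Letting $L\to\infty$ bounds this distance by $\lim\epsilon_u(\Pi)$. The last step in the proof of Theorem 4.2 then produces protocols satisfying (1), with a fixed constant, for infinitely many $j$. This contradicts the choice of instances. ∎
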